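# The Linesearch Theorem for Cone-LP's: a Short Proof and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pataki's simplex-type method for cone-LP's moves along sums $f+g$, where $f$ lies in the span of the current face and $g$ lies in the cone. His main structural theorem concerns the cone formed by these pairs. In particular, under a condition called Property 1, the linesearch along an extreme pair with $f+g\neq0$ reduces to a linesearch along $f$ in the current face. We prove all three parts of the theorem directly from the definitions. The key step compares $(f,g)$ with a pair $(-u,u)$, and is valid for any convex cone in any real vector space. For closed cones in finite dimension we also show that Property 1 is necessary if the reduction is to hold for all constraint data.

## 1 Introduction

A *cone-LP* is a problem of the form

$$\begin{array}{ll} Min & cx \\ s.t. & x \in K \\ & Ax = b \end{array} \qquad (P)$$

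with $K\subseteq\mathbb R^k$ a closed convex cone and $A\in\mathbb R^{m\times k}$. The nonnegative orthant gives linear programming (LP), and the cone $\mathcal S^n_+$ of positive semidefinite matrices gives semidefinite programming (SDP).

Simplex-type methods for cone-LP's were developed by Anderson and Nash [2] and, for a class that includes SDP, by Pataki [8]. A later method for SDP is due to Zhadan [11]. One obstacle is that the feasible directions at a point $x$ need not form a closed cone. Pataki therefore works with

$$D_F=\{(f,g): f\in\operatorname{lin}F,\ g\in K,\ A(f+g)=0\},$$

where $F$ is the smallest face of $K$ containing $x$, and $\operatorname{lin}F$ is its linear span. We regard Theorem 3.10 of [8] as the main theorem of that paper, since it gives the linesearch property announced in its abstract. It answers three questions.

1. When does $D_F$ have extreme rays?
2. Which face of $K$ is reached by moving from $x$ along $f+g$?
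3. When can the step length be computed from $x$, $f$ and $F$ alone?

Only the first answer is proved in [8]. That proof checks that $D_F$ is closed and pointed, and then relies on the general existence theorem for extreme rays (see [9, Theorem 18.5]). The other proofs are deferred to a full-length version. We have not seen that version and know of no other proof of these two parts, so we can compare our argument only with the printed treatment. There $K$ is assumed facially exposed, and the extreme rays of $D_F$ are studied through its faces and their dimensions [8, Remark 3.12].

Our proof needs no description of the faces of $D_F$. It also uses no separation or representation theorem, no relative interiors and no exposedness. Since $f$ ranges over a subspace, one pair can be subtracted from another within $D_F$ as soon as their second components can be subtracted within $K$. Subtracting $(-u,u)$ answers the third question. The second is answered by one chain of equivalences, and the first by choosing a pair whose second component generates a face of least dimension.

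The tools are classical. Describing faces by the order that a cone induces is standard; see Barker [3] and, for a recent account, Scott [10]. The face generated by a point was studied by Dubins [6] and Alfsen [1]. Henrion, Kružík and Weis [7, Theorem 2.6] use it for a short proof of a general form of Proposition 3.1 below. Lemma 2.2 is the purification step of [2] and [8]. We claim no novelty for these facts, and include their proofs so that the whole argument is visible.

Section 2 contains these tools. Section 3 proves the theorem and the converse. Section 4 applies the theorem to SDP, and gives a $3\times3$ counterexample to the conjecture of [8] that a step along an extreme ray preserves basicness.

## 2 Preliminaries

Write $u\le v$ if $v-u\in K$. The cone $K$ is *pointed* if $K\cap(-K)=\{0\}$. A *face* of $K$ is a convex cone $H$ with $0\in H\subseteq K$ such that $0\le u\le v$ and $v\in H$ imply $u\in H$. For cones, this is the usual notion of a nonempty face. The smallest face containing two faces $F$ and $G$ is denoted by $F\vee G$.

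The smallest face containing $p\in K$ is

$$\operatorname{face}(p)=\{u: 0\le u\le\lambda p\text{ for some }\lambda>0\},$$

since this set is a face and lies in every face containing $p$.

A nonzero element $p$ of a convex cone $C$ is an *extreme ray* if $q\in C$ and $p-q\in C$ imply that $q$ is a nonnegative multiple of $p$. Nullspaces and ranges are denoted by $N(\cdot)$ and $R(\cdot)$.

**Lemma 2.1** *Let $H$ be a face of $K$ and let $p\in K$.*

*(a) $K\cap\operatorname{lin}H=H$.*

*(b) $w\in\operatorname{lin}\operatorname{face}(p)$ if and only if $p\pm\varepsilon w\in K$ for some $\varepsilon>0$.*

**Proof** (a) An element of $\operatorname{lin}H$ has the form $u-v$ with $u,v\in H$. If it is in $K$, then $0\le u-v\le u$, so it is in $H$.

(b) If $w=u-v$ with $u,v\in\operatorname{face}(p)$, take $\varepsilon>0$ with $\varepsilon u\le p$ and $\varepsilon v\le p$. Conversely, if $p\pm\varepsilon w\in K$, both vectors lie in $\operatorname{face}(p)$, because their sum is $2p$. Their difference is $2\varepsilon w$. □

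The next lemma uses closedness and finite dimension. It is not needed for parts 2 and 3 of the main theorem.

**Lemma 2.2** *Let $p\in K$, $w\in\operatorname{lin}\operatorname{face}(p)$ and $-w\notin K$. Then for some $t>0$,*

$$p-tw\in\operatorname{face}(p)\quad\text{and}\quad\dim\operatorname{face}(p-tw)<\dim\operatorname{face}(p).$$

**Proof** The set of $t\ge0$ with $p-tw\in K$ is closed. It is bounded, since otherwise $-w=\lim_{t\to\infty}(p/t-w)\in K$. Let $t$ be its maximum. Lemma 2.1 gives $t>0$ and $p-tw\in\operatorname{face}(p)$. By maximality and Lemma 2.1(b), the span of $\operatorname{face}(p-tw)$ does not contain $w$. □

## 3 Geometry

Throughout, $x$ is feasible for $(P)$ and $F=\operatorname{face}(x)$.

### 3.1 Basic solutions

The point $x$ is *basic* if it is an extreme point of the feasible set.

**Proposition 3.1** (cf. [8, Theorem 3.2]) *The point $x$ is basic if and only if $N(A)\cap\operatorname{lin}F=\{0\}$.*

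**Proof** It is nonbasic exactly when $x\pm w\in K$ for some nonzero $w\in N(A)$. Apply Lemma 2.1(b). □

In particular, $\dim F\le m$ when $x$ is basic. In SDP this is the bound $r(r+1)/2\le m$ on the rank $r$ of a basic solution, due to Barvinok [5] and Pataki [8].

### 3.2 Feasible directions

The difference $(f,g)-(f',g')$ of two members of $D_F$ is in $D_F$ exactly when $g'\le g$. So, by definition, a nonzero $(f,g)\in D_F$ is an extreme ray if and only if

$$(f',g')\in D_F,\ \ g'\le g\quad\Longrightarrow\quad (f',g')=\lambda(f,g)\ \text{ for some }\lambda\ge0. \tag{3.1}$$

Pataki's condition on $K$, in contrapositive form, is the following.

**Property 1** *If $E,G$ are faces of $K$ with $E\cap G=\{0\}$, and $y\in\operatorname{lin}E$, $g\in G$ satisfy $y+g\in K$, then $y\in E$.*

**Theorem 3.2** ([8, Theorem 3.10]) *For $(f,g)\in D_F$ put*

$$G=\operatorname{face}(g),\qquad I=\{\alpha\ge0:x+\alpha(f+g)\in K\}.$$

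1. *If $x$ is basic, $K$ is pointed, and the feasible set is not $\{0\}$, then $D_F$ has an extreme ray.*
2. *For every $(f,g)\in D_F$, the smallest face of $K$ containing $S=\{x+\alpha(f+g):\alpha\in I\}$ is $F\vee G$.*
3. *If $K$ has Property 1 and $(f,g)$ is an extreme ray of $D_F$ with $f+g\ne0$, then*
$$I=\{\alpha\ge0:x+\alpha f\in F\}.$$
*In particular, whenever $\alpha^*=\max I$ exists, it equals $\max\{\alpha:x+\alpha f\in F\}$.*

**Proof of 1** A nonzero feasible point $x'$ gives a nonzero pair $(-x,x')\in D_F$. Choose a nonzero $(f,g)\in D_F$ with $\dim\operatorname{face}(g)$ least. Let $(f',g')\in D_F$ be nonzero with $g'\le g$. Proposition 3.1 gives $g'\neq0$, so $-g'\notin K$. By Lemma 2.2, for some $t>0$ the pair $(f,g)-t(f',g')$ lies in $D_F$ and its second component generates a face of smaller dimension. This pair must be zero, which proves (3.1). □

**Proof of 2** By Lemma 2.1(b), $x+\varepsilon f\in K$ for some $\varepsilon>0$, and then $\varepsilon\in I$. Let $H$ be any face containing $x$, so that $F\subseteq H$ and $f\in\operatorname{lin}H$. By Lemma 2.1(a),

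$$S\subseteq H\iff f+g\in\operatorname{lin}H\iff g\in\operatorname{lin}H\iff G\subseteq H .$$

As $x\in S$, the faces containing $S$ are exactly those containing $F$ and $G$. □

**Proof of 3** Let $u\in F\cap G$, scaled by a positive factor so that $u\le g$. The pair $(-u,u)$ is in $D_F$, so (3.1) gives

$$(-u,u)=\lambda(f,g).$$

Adding the two components yields $\lambda(f+g)=0$. Hence $\lambda=0$ and $u=0$, so $F\cap G=\{0\}$.

For $\alpha\ge0$, Property 1 now says that $(x+\alpha f)+\alpha g\in K$ implies $x+\alpha f\in F$. The reverse implication holds because $\alpha g\in K$. □

**Remark 3.3** Parts 2 and 3 used only Lemma 2.1 and (3.1). They therefore hold for any convex cone containing $0$ in any real vector space, with $A$ any linear map.

**Remark 3.4** Our statement makes three conventions of [8] explicit. None of them weakens the theorem.

- Pointedness is assumed in the proof of part 1 in [8], and it is necessary. If $\pm\ell\in K$ with $\ell\ne0$, then $\ell\in F$, so $D_F$ contains $\pm(-\ell,\ell)$ and no pair satisfies (3.1). The feasible set $\{0\}$ must also be excluded, since for pointed $K$ it gives $D_F=\{0\}$.
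- In [8], $\alpha^*$ is defined as a maximum, whose existence forces $f+g\ne0$. This condition is needed: for $K=\mathbb R_+$ with the constraint $x=1$, the extreme ray $(-1,1)$ has $I=[0,\infty)$, while $x+\alpha f\in F$ only for $\alpha\le1$. Our version also allows $S$ to be a halfline.
- Property 1 is printed in [8] with the conclusion that the two faces have nonempty intersection. Since all faces contain $0$, this must mean nontrivial intersection, as in [8, Remark 3.11]. Under the literal reading part 3 would be false; see Remark 3.6.

### 3.3 Necessity of Property 1

The following converse shows that the hypothesis on $K$ in part 3 cannot be weakened.

**Theorem 3.5** *Suppose the closed convex cone $K\subseteq\mathbb R^k$ fails Property 1. Then there are $A$, $b$, a basic solution $x$ and an extreme ray $(f,g)$ of $D_F$, where $F=\operatorname{face}(x)$, such that both maxima below exist and*

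$$\max\{\alpha:x+\alpha f\in F\}<1\le\max\{\alpha:x+\alpha(f+g)\in K\}.$$

**Proof** There are faces $F,G$ with $F\cap G=\{0\}$ and a pair $(y,g)$ with

$$y\in\operatorname{lin}F\setminus F,\qquad g\in G,\qquad y+g\in K. \tag{3.2}$$

Every face contains $K\cap(-K)$, so $K$ is pointed. Choose $(y,g)$ in (3.2) with $\dim\operatorname{face}(g)$ least. We claim that

$$\operatorname{lin}F\cap\operatorname{lin}\operatorname{face}(g)=\{0\}. \tag{3.3}$$

Suppose $w\ne0$ lies in this intersection. By Lemma 2.1(a) and $F\cap G=\{0\}$, neither $w$ nor $-w$ is in $K$. Take $t$ from Lemma 2.2 with $p=g$. Then $(tw,\,g-tw)$ satisfies (3.2) and contradicts minimality. This proves (3.3).

Let $x$ be the sum of a basis of $\operatorname{lin}F$ chosen from $F$. Then $\operatorname{face}(x)$ and $F$ have the same span, so they are equal by Lemma 2.1(a). As $y\neq0$, we have $x\ne0$, and hence $-x\notin K$. Since $K$ is closed, replacing $x$ by a large positive multiple ensures that $d=y+g-x\notin K$. Put $f=y-x$, choose $A$ with $N(A)=\mathbb Rd$, and let $b=Ax$. Then $f+g=d$ and $(f,g)\in D_F$.

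By (3.2) and Lemma 2.1(a), $g\ne0$. So (3.3) gives $d\notin\operatorname{lin}F$, and $x$ is basic by Proposition 3.1.

Next let $(f',g')\in D_F$ with $g'\le g$. Then $f'+g'=\lambda(f+g)$ for some $\lambda$, and $f'-\lambda f=\lambda g-g'$ vanishes by (3.3). Pointedness gives $\lambda\ge0$. Thus $(f,g)$ is an extreme ray.

Finally, $F=K\cap\operatorname{lin}F$ is closed and convex, and it contains $x$ but not $x+f=y$. So the first maximum exists and is less than $1$. The second exists because $d\notin K$, and is at least $1$ because $x+d=y+g\in K$. □

**Remark 3.6** Even a polyhedral cone can fail Property 1. Take the cone over a square, with consecutive generators satisfying $v_1+v_3=v_2+v_4$. Let $F$ be generated by $v_1,v_2$, and $G$ by $v_3$. Then $F\cap G=\{0\}$, and (3.2) holds with $y=v_1-v_2$ and $g=v_3$.

## 4 The Simplex Step in SDP

The faces of $\mathcal S^n_+$ are the sets $F(L)=\{p\in\mathcal S^n_+:R(p)\subseteq L\}$, where $L$ is a subspace of $\mathbb R^n$ [4]. The span of $F(L)$ consists of the symmetric matrices with range in $L$.

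Property 1 holds for this cone, as noted in [8]. Indeed, if $F(L)\cap F(J)=\{0\}$, then $L\cap J=\{0\}$, so some matrix $Q$ is the identity on $L$ and zero on $J$. For $y\in\operatorname{lin}F(L)$ and $g\in F(J)$ we get $y=Q(y+g)Q^t$, which is positive semidefinite whenever $y+g$ is. Theorem 3.2 therefore justifies the linesearch of Pataki's method for SDP.

In [8, Section 4.2] it is conjectured that, at least for SDP, the step from a basic solution along an extreme ray of $D_F$ ends at a basic solution. This is not so in general.

**Example 4.1** Minimize $x_{22}$ over $x\in\mathcal S^3_+$ subject to

$$x_{11}=1,\qquad x_{12}=0,\qquad x_{22}+x_{33}=1.$$

Let $x=\operatorname{diag}(1,1,0)$, and write $e_{ij}$ for the matrix units. The constraint map is injective on the symmetric matrices supported on the leading $2\times2$ block, so $x$ is basic. It is also nondegenerate in the sense of [8], which here means that $e_{33}$ is not in the span of $e_{11}$, $e_{12}+e_{21}$ and $e_{22}+e_{33}$.

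The pair $(f,g)=(-e_{22},e_{33})$ lies in $D_F$ and improves the objective. If $(f',g')\in D_F$ and $g'\le g$, then $g'=\lambda g$ with $\lambda\geq0$, and injectivity gives $f'=\lambda f$. Hence $(f,g)$ is an extreme ray.

The step length is $1$, and the new point is $\operatorname{diag}(1,0,1)$. It is the midpoint of the two feasible matrices $\operatorname{diag}(1,0,1)\pm(e_{13}+e_{31})$, so it is not basic.

## 5 Conclusion

The linesearch theorem rests on one observation: if $(f,g)$ is extreme and $f+g\ne0$, no nonzero pair $(-u,u)$ can be split off from it. The current face and the entering face then meet only at the origin, and Property 1 applies. Among closed convex cones in finite dimension, Property 1 characterizes those for which the reduced linesearch is always valid. It does not ensure that the next iterate is basic, so a method that needs basic iterates may have to purify after the step.

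## References

1. E. M. Alfsen: Compact Convex Sets and Boundary Integrals, Springer-Verlag, 1971
2. E. J. Anderson and P. Nash: Linear Programming in Infinite-Dimensional Spaces, John Wiley and Sons, 1987
3. G. P. Barker: The lattice of faces of a finite dimensional cone, *Linear Algebra and its Applications*, 7:71–82, 1973
4. G. P. Barker and D. Carlson: Cones of diagonally dominant matrices, *Pacific Journal of Mathematics*, 57:15–32, 1975
5. A. I. Barvinok: Problems of distance geometry and convex properties of quadratic maps, *Discrete and Computational Geometry*, 13:189–202, 1995
6. L. E. Dubins: On extreme points of convex sets, *Journal of Mathematical Analysis and Applications*, 5:237–244, 1962
7. D. Henrion, M. Kružík and S. Weis: Extreme points and faces in the moment problem, arXiv:2606.21391, 2026
8. G. Pataki: Cone-LP's and semidefinite programs: geometry and a simplex-type method, *Integer Programming and Combinatorial Optimization*, Lecture Notes in Computer Science 1084, 162–174, 1996
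9. R. T. Rockafellar: Convex Analysis, Princeton University Press, 1970
10. M. S. Scott: Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775, 2026
11. V. Zhadan: Two-phase simplex method for linear semidefinite optimization, *Optimization Letters*, 2019, doi:10.1007/s11590-018-1333-z
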